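# The Least Rate Penalty of Universal Rate-Distortion-Classification Representations for Class Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Nguyen and Bose [1] studied the rate penalty of universal rate-distortion-classification representations. This is the extra rate that one encoder needs in order to serve every distortion-classification tradeoff available at a given rate. They found no penalty for a Gaussian source whose label is a jointly Gaussian real number. We ask how small the penalty can be when the label is a class. Consider a white Gaussian source in dimension $d\ge K$, with $K$ equally likely classes and a rate of at least $\log K$. Let $\delta$ be the optimal distortion per coordinate at that rate. We prove that the least penalty over all classifiers is

$$\tfrac12\log(4\pi\delta\log K)-\gamma_{\rm E}+o(1)\qquad\text{as }\delta\log K\to\infty,$$

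where $\gamma_{\rm E}$ is Euler's constant. A linear classifier attains this value, whereas appending any such label to the distortion-optimal Gaussian encoder costs at least $\delta\log K$. The formula extends to unequal class probabilities, and a companion bound holds up to an additive constant without asymptotic assumptions. The converse rests on a dimension-free covering bound: rare level sets of semiconvex functions cover Gaussian space no more efficiently than independent events.

## 1 Introduction

Rate-distortion theory measures a compressor by the fidelity of its reconstruction. Compressed data often have other uses, and the theory has been enlarged to account for them. Blau and Michaeli [2] added a perception constraint. Liu, Zhang and Xiong [3] brought classification error into the tradeoff. Wang et al. [4] studied a rate-distortion-classification (RDC) function in which the conditional entropy of a label is constrained.

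Different points of such a tradeoff may call for different encoders. Following the treatment of perception by Zhang et al. [5], Nguyen, Nguyen and Bose [1] considered a single encoder with one decoder for each point, and called its excess rate the *rate penalty*. For a scalar Gaussian source with a jointly Gaussian label, this penalty is zero.

The label in that result is a real number, while the labels in the experiments of [1] are digit classes. This leaves a natural question: *among all ways of dividing a Gaussian source into classes of given probabilities, which makes universality cheapest, and what does it cost?* The immediate bounds are zero and the entropy $H(S)$ of the label $S$.

In this paper, we answer the question for labels with many classes. A class of probability $p$ costs

$$\tfrac12\log\big(4\pi\delta\log(1/p)\big)-\gamma_{\rm E}$$

nats, and the least penalty is the average of this cost over the classes, up to a vanishing error. The lower bound holds for every measurable classifier in every dimension. An explicit classifier attains it whenever the dimension is at least the number of classes. At a fixed rate per coordinate, the least penalty for $K$ equally likely classes is therefore unbounded, but it grows only as $\frac12\log\log K$.

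## 2 Related Work

After [1], the same authors studied the penalty for Bernoulli sources [6]. Other recent work examines the cost of enlarging a family of tasks [7], of sharing a Gaussian bottleneck among tasks [8], and of using one codebook for many quadratic metrics [9]. To our knowledge, the least penalty over classifiers has not been considered.

The Gaussian source is successively refinable [10], but the first description in that result is a noisy function of the source. Our problem amounts to requiring a deterministic first description with a prescribed law. Terms of the form $\frac12\log n$ are familiar from the redundancy of lossy codes [11]. The constant also has a precedent. Zador's bounds [12] place the total rate loss of the best $n$-dimensional high-resolution quantizer between $\frac12\log(\pi n)-1+o(1)$ and $\frac12\log(\pi n)-\gamma_{\rm E}+o(1)$. In our problem, treating each class separately gives the constant $-1$, and the main work is to raise it to $-\gamma_{\rm E}$. Our classifier is an exponential race, a device also used in the Poisson functional representation [13].

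The converse draws on three lines of work in Gaussian analysis.

- Eldan and Lee [14] and Lehec [15] proved dimension-free tail bounds for likelihood ratios of Gaussian mixtures. Gozlan, Madiman, Roberto and Samson [16], who also credit van Handel, gave a short one-dimensional proof and a sharp bound in the log-convex case. We need the leading constant for mixtures, and obtain it by refining their one-dimensional argument.
- Royen [17] proved the Gaussian correlation inequality, and Nakamura and Tsuji [18] extended it to centered convex sets. Our Lemma 5 is a variant of their result, and we claim no novelty for it.
- Eldan's stochastic localization [19] can decompose a measure into pieces of low rank while preserving chosen quantities [20, 21]. Our Lemma 1 is a variational form of that idea.

## 3 Rate-Distortion-Classification Representations with Class Labels

Logarithms are natural, and rates are in nats per source vector. We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and $\Phi$ for the standard normal distribution function.

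**Source and label.** The source is $X\sim\gamma_d$. A *classifier* is a measurable map $c:\mathbb R^d\to[K]$ with $K\ge2$, and the label is $S=c(X)$. We set

$$p_s=P(S=s)>0,\qquad L_s=\log\frac1{p_s},\qquad L_{\min}=\min_sL_s .$$

Thus $H(S)=\mathbb E L_S$.

**Constraints.** A reconstruction $\hat X\in\mathbb R^d$ *meets* the pair $(D,C)$ if $\mathbb E\|X-\hat X\|^2\le D$ and $H(S|\hat X)\le C$.

**Definition 1** (Information RDC Function [4]). $R(D,C)$ is the infimum of $I(X;\hat X)$ over all $p_{\hat X|X}$ that meet $(D,C)$.

**Operating rate.** Throughout, we fix a rate $R\ge H(S)$, so that an encoder devoted to classification can convey the label exactly. Both rates at which [1] tests universal models on images lie in this range. An encoder devoted to reconstruction achieves distortion $d\delta$, where

$$\delta=e^{-2R/d}\in(0,1).$$

## 4 Universal Representations

### 4.1 Definitions

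**Definition 2** (Universal RDC Function and Rate Penalty [1]). A representation $Z$ is *universal* for a set $\Theta$ of pairs if each pair in $\Theta$ is met by some decoder $p_{\hat X|Z}$. Let $R(\Theta)$ be the infimum of $I(X;Z)$ over such representations. The rate penalty is

$$A(\Theta)=R(\Theta)-\sup_{(D,C)\in\Theta}R(D,C).$$

We take $\Theta$ to be the whole region $\Omega(R)=\{(D,C):R(D,C)\le R\}$. To show the dependence on the classifier, we write $A_c(R)=A(\Omega(R))$.

**Definition 3** (Race Classifier). For $d\ge K$ and a probability vector $p$, let

$$c_p(x)=\arg\max_{s\in[K]}\ \Phi(x_s)^{1/p_s}.$$

The variables $-\log\Phi(X_s)/p_s$ are independent exponentials with rates $p_s$, so $c_p(X)$ has law $p$. For equal probabilities, $c_p$ is the linear classifier $\arg\max_{s\le K}x_s$.

### 4.2 Main Results

We first express the penalty without decoders. Write $\operatorname{mmse}(X|Z)=\mathbb E\|X-\mathbb E[X|Z]\|^2$.

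**Proposition 1** (Reduction to One Constraint Pair). *For every classifier,*

$$A_c(R)=\inf\big\{I(X;Z):\ H(S|Z)=0,\ \operatorname{mmse}(X|Z)\le d\delta\big\}-R .$$

*Proof.* See Appendix A.2. ∎

The penalty is thus the price of keeping every posterior distribution inside one class while retaining the optimal distortion. Our main result identifies its least value.

**Theorem 1** (Least Rate Penalty). *In every dimension, every classifier with class probabilities $p$ satisfies*

$$A_c(R)\ \ge\ \frac12\,\mathbb E\log(4\pi\delta L_S)-\gamma_{\rm E}-o(1).\tag{1}$$

*If $d\ge K$, the race classifier satisfies*

$$A_{c_p}(R)\ \le\ \frac12\,\mathbb E\log(4\pi\delta L_S)-\gamma_{\rm E}+o(1).\tag{2}$$

*Both error terms tend to zero as $\delta L_{\min}\to\infty$, uniformly in $d$, $K$, $p$, $R$ and $c$.*

*Proof.* See Appendix A.3. ∎

For equally likely classes, no choice of curved or disconnected decision regions improves on the linear classifier by more than $o(1)$. Additional dimensions do not help either. At fixed $\delta$, squaring the number of classes doubles the entropy of the label but adds only half a bit to the least penalty.

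The next theorem covers all values of the parameters, at the cost of an additive constant.

**Theorem 2** (Bounds Without Asymptotics). *Every classifier satisfies*

$$A_c(R)\ \ge\ \tfrac12\,\mathbb E\log(1+\delta L_S)-1.1 .$$

*If $d\ge K$, then*

$$A_{c_p}(R)\ \le\ \tfrac12\,\mathbb E\log(1+\delta L_S)+3.4 .$$

*Proof.* See Appendix A.4. ∎

A simpler design keeps the distortion-optimal Gaussian encoder and adds whatever is needed to recover the label. A classical contraction inequality shows that this is much more expensive.

**Proposition 2** (Cost of Keeping the Gaussian Encoder). *Let $Y=\sqrt{1-\delta}\,X+\sqrt\delta\,N$, with $N\sim\gamma_d$ independent of $X$. For every classifier, a representation $Z$ that determines both $Y$ and $S$ has*

$$I(X;Z)-R\ \ge\ \delta H(S).$$

*Proof.* See Appendix A.5. ∎

For illustration, take $\delta=0.9$ and equal class probabilities. The main term of Theorem 1 is $1.60$ nats for $K=10^3$ and $1.95$ nats for $K=10^6$. The corresponding bounds of Proposition 2 are $6.2$ and $12.4$ nats.

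## 5 A Covering Bound for the Gaussian Source

A representation with a small penalty approximates each class by a mixture of Gaussians of covariance $\delta I$. Let $u_s$ be the suitably centered log-likelihood ratio of the mixture for class $s$. We show in Appendix A.3 that the events $\{u_s>r\}$ have total probability at most about $e^{-r}$, and that (1) follows from a bound on $\mathbb E\max_su_s$.

If these events could tile the space, that expectation could be as large as $1$. If they were independent, the maximum would be at most a Gumbel variable, whose mean is $\gamma_{\rm E}$. The following theorem shows that independence is asymptotically the best case. Call $u:\mathbb R^d\to\mathbb R$ *$a$-semiconvex* if $u(x)+\frac a2\|x\|^2$ is convex.

**Theorem 3** (Covering Bound). *For every $\eta\in(0,1)$ there are constants $C_\eta,c_\eta>0$ with the following property. Let $a\ge0$, and let $u_1,\dots,u_K$ be $a$-semiconvex functions on $\mathbb R^d$ such that*

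$$\max_s\gamma_d(u_s>0)\le p_0,\qquad \sum_s\gamma_d(u_s>0)\le\lambda .$$

*Then*

$$\gamma_d\Big(\max_su_s\le3\eta\Big)\ \ge\ e^{-\lambda}-2\eta-C_\eta\,\lambda\,p_0^{\,c_\eta/(1+a)} .$$

*Proof.* See Appendix A.6. ∎

The constants depend on neither $d$ nor $K$. Correlation inequalities for convex sets do not apply directly, because the term $\frac a2\|X\|^2$ fluctuates on the scale $a\sqrt d$. The proof first conditions on a noisy copy of $X$, which makes the variance small while the events remain rare. It then merges the events into a bounded number of groups and passes to a Gaussian of bounded rank. Under that Gaussian the quadratic term is negligible.

## 6 Conclusion

For a white Gaussian source with class labels, we determined the least rate penalty of universality, including its constant term, as $\delta L_{\min}\to\infty$. It is half the expected logarithm of $4\pi\delta$ times the self-information of the label, minus Euler's constant. Outside this regime we determined it up to an additive constant. The converses hold in every dimension, while our construction uses $d\ge K$. We have not determined the exact minimizer for a fixed number of classes, the smallest dimension in which (1) is attained, or the least penalty at rates below $H(S)$.

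---

# Supplementary Material

## A Theoretical Results

### A.1 Preliminaries

Let $\varphi_\theta$ be the density of $\mathcal N(0,\theta I)$ in the dimension at hand. Put $\varphi=\varphi_1$, $\bar\Phi=1-\Phi$, $\chi(y)=\min(1,y_+)$ and $\nu f=\int f\,d\nu$. We use the following known facts.

**(F1) Gaussian correlation [17].** If $f_1,\dots,f_k:\mathbb R^d\to[0,1]$ are even and log-concave, then $\gamma_d(\prod_jf_j)\ge\prod_j\gamma_df_j$. This follows from the case of two symmetric convex sets by integration over level sets and induction.

**(F2) Hypercontractivity [22].** Let $X=\sqrt{1-\tau}\,Y+\sqrt\tau N$, with $Y,N\sim\gamma_d$ independent. For every measurable $E$,

$$\mathbb E\big[P(X\in E\,|\,Y)^2\big]\le\gamma_d(E)^{2/(2-\tau)}.$$

**(F3) Entropy contraction [23].** Replacing a random vector $V$ by $\sqrt{1-\tau}\,V+\sqrt\tau N$, with $N\sim\gamma_d$ independent, multiplies its relative entropy with respect to $\gamma_d$ by at most $1-\tau$.

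**(F4) Variance bounds.** A log-concave density $f$ on $\mathbb R$ has variance at most $(\sup f)^{-2}$ [24]. If $f/\varphi$ is log-concave, the variance is at most $1$ [25].

**(F5) Gaussian upper bound [26].** Let $V\in\mathbb R^n$ have $\mathbb E\|V\|^2=nw$, and let $b>0$. Some test channel for $V$ has rate at most $\frac n2\log^+(w/b)$ and mean squared error at most $n\min(w,b)$.

**(F6) Normal tails.** Let $\psi=-\log\bar\Phi$. The hazard rate $\psi'=\varphi/\bar\Phi$ is increasing and satisfies $x\le\psi'(x)\le x_++1$. For $x>0$, we also have $\psi'(x)\le x+1/x$ and $2\bar\Phi(x)\le e^{-x^2/2}$.

The next lemma is used twice to remove the dependence on dimension.

**Lemma 1.** *Let $f_0,\dots,f_k$ be bounded continuous functions on $\mathbb R^d$. Let $\nu_0=\mathcal N(m_0,\tau I)$, with $\tau>0$, and let $\eta>0$. There is a Gaussian measure $\nu=\mathcal N(m,\Sigma)$ such that*

$$\Sigma\preceq\tau I,\qquad \operatorname{rank}\Sigma\le k,\qquad \nu f_j\le\nu_0f_j+\eta\quad(0\le j\le k).$$

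*Proof.* Put $B=(2\|f_0\|_\infty+\eta)/\eta^2$ and $\eta'=\eta/(2\tau d)$. Over $\nu=\mathcal N(m,\Sigma)$ with $0\preceq\Sigma\preceq\tau I$, minimize

$$J=\nu f_0+B\sum_{j=1}^k(\nu f_j-\nu_0f_j)^2+\eta'\big(\|m-m_0\|^2+2\operatorname{tr}\Sigma\big).$$

The function $J$ is continuous and tends to infinity with $\|m\|$, so a minimizer exists. Comparison with $\nu_0$ gives $J\le\nu_0f_0+\eta$ at the minimizer. By the choice of $B$, this implies all $k+1$ inequalities.

Suppose that $\operatorname{rank}\Sigma>k$. For $v$ in the range of $\Sigma$, let

$$F_j(\xi,\zeta)=\mathcal N(m+\xi v,\ \Sigma-\zeta vv^\top)f_j .$$

Near $(0,0)$, these measures have nondegenerate Gaussian densities on one fixed affine subspace. Hence $F_j$ is smooth there and is annihilated by $\mathcal L=\frac12\partial_\xi^2+\partial_\zeta$.

The numbers $\partial_\xi F_j(0,0)$ are linear in $v$. We can therefore choose a unit vector $v$ for which they vanish for $j=1,\dots,k$. Along this family, at $(0,0)$,

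$$\mathcal LJ=B\sum_{j=1}^k(\partial_\xi F_j)^2+\eta'(1-2)=-\eta'<0.$$

However, every $\xi$ and every small $\zeta\ge0$ is admissible. Minimality gives $\partial_\xi^2J\ge0$ and $\partial_\zeta J\ge0$, a contradiction. ∎

### A.2 Proof of Proposition 1

Let $Q(D)$ be the infimum of $I(X;Z)$ subject to $H(S|Z)=0$ and $\operatorname{mmse}(X|Z)\le D$. Appending $S$ to a Gaussian test channel shows that $Q$ is finite on $(0,\infty)$. Time sharing shows that it is convex. It is therefore continuous.

By the Gaussian rate-distortion formula, every $(D,C)\in\Omega(R)$ has $D\ge d\delta$, and $R(d\delta,H(S))=R$. Thus the supremum in Definition 2 equals $R$. It remains to show that $R(\Omega(R))=Q(d\delta)$.

Mapping the classes to $K$ distinct points uses rate $H(S)\le R$, so $\Omega(R)$ contains a pair with $C=0$. It also contains $(d\delta,H(S))$. By data processing, a universal $Z$ has $H(S|Z)=0$ and $\operatorname{mmse}(X|Z)\le d\delta$. Hence $R(\Omega(R))\ge Q(d\delta)$.

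Conversely, let $Z$ be feasible for $Q(D)$, where $D<d\delta$. Let the decoder round $\mathbb E[X|Z]$ to the nearest point of the grid $\epsilon(\mathbb Z^d+(S/K)e_1)$. The $K$ grids are disjoint, so $H(S|\hat X)=0$. The distortion is at most $D+d\epsilon^2/4$, which is below $d\delta$ for small $\epsilon$. This decoder meets every pair in $\Omega(R)$, so $R(\Omega(R))\le Q(D)$. Let $D\uparrow d\delta$. ∎

### A.3 Proof of Theorem 1

Put $a=1/\delta-1$. Let $\mathcal G$ be the set of functions $g=(q*\varphi_\delta)/\varphi$, where $q$ is a probability measure on $\mathbb R^d$. Explicitly,

$$g(x)=\delta^{-d/2}e^{-a\|x\|^2/2}\int e^{\langle x,y\rangle/\delta-\|y\|^2/(2\delta)}\,q(dy).\tag{3}$$

Thus $\gamma_dg=1$, and $\log g$ is $a$-semiconvex.

**Lemma 2.** *If $H(S|Z)=0$ and $\operatorname{mmse}(X|Z)\le d\delta$, there are $g_1,\dots,g_K\in\mathcal G$ such that*

$$I(X;Z)-R\ \ge\ \sum_sp_s\,\mathrm{KL}\big(P_{X|S=s}\,\|\,g_s\gamma_d\big)=\mathbb E\big[L_S-\log g_S(X)\big].$$

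*Proof.* Let $\tilde X=\mathbb E[X|Z]$, and let $P$ be the law of $(S,\tilde X,X)$. Let $P'$ have the same $(S,\tilde X)$-marginal, with the last component drawn from $\mathcal N(\tilde X,\delta I)$. Then

$$
\begin{aligned}
\mathrm{KL}(P\|P')&=I(X;S,\tilde X)+\mathbb E\log\frac{\varphi(X)}{\varphi_\delta(X-\tilde X)}\\
&=I(X;S,\tilde X)-R-\frac d2+\frac{\operatorname{mmse}(X|Z)}{2\delta}\ \le\ I(X;Z)-R .
\end{aligned}
$$

Discarding $\tilde X$ cannot increase the divergence. This gives the inequality, with $g_s$ built from the law of $\tilde X$ given $S=s$. The equality holds because $P_{X|S=s}$ has density $\mathbf 1\{c=s\}/p_s$ with respect to $\gamma_d$. ∎

**Lemma 3.** *Let $g\in\mathcal G$, $t>0$ and $T=e^{t^2/2}/\sqrt\delta$. Then*

$$\gamma_d(g>T)\ \le\ \min\Big\{2\bar\Phi(t),\ \big(1+e^{-t^2/2}\big)\frac{\varphi(t)}t\Big\}.$$

*Proof.* **One dimension.** Suppose that $\rho=g\varphi$ is a mixture of Gaussian densities on $\mathbb R$, with a common variance $\theta\in[\delta,1]$ and total mass at most $1$. Then

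$$\rho\le(2\pi\delta)^{-1/2}=T\varphi(t).$$

So $g(x)>T$ forces $|x|>t$, which gives the first bound, as in [16].

Let $x_+\ge t$ be the infimum of the positive points of $\{g>T\}$, and let $x_-\le-t$ be the supremum of its negative points. If either part is empty, omit the corresponding terms below. By continuity, $g(x_\pm)\ge T$. Hence

$$\gamma_1(g>T)\le\frac{\varphi(x_+)+\varphi(x_-)}t\le\frac{\rho(x_+)+\rho(x_-)}{Tt}.$$

Every mixture center is at distance at least $t$ from one of $x_\pm$. Therefore

$$\rho(x_+)+\rho(x_-)\le(2\pi\delta)^{-1/2}\big(1+e^{-t^2/2}\big),$$

which gives the second bound.

**General dimension.** By monotone convergence, we may assume that $q$ has compact support and mass at most $1$. Since $a>0$, the function $g$ is then bounded.

Fix $\eta>0$. Apply Lemma 1 to $\nu_0=\gamma_d$, with $k=1$ and

$$f_0=-\chi\Big(\frac{g-(1+\eta)T}{\eta T}\Big),\qquad f_1=g .$$

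The resulting $\nu$ is the law of $m+\xi v$, where $\xi\sim\gamma_1$ and $\|v\|\le1$. It satisfies

$$\nu g\le1+\eta,\qquad \gamma_d\big(g\ge(1+2\eta)T\big)\le\nu\big(g>(1+\eta)T\big)+\eta .$$

By (3), the function $\xi\mapsto g(m+\xi v)\varphi(\xi)/(1+\eta)$ is a Gaussian mixture with variance $1/(1+a\|v\|^2)\in[\delta,1]$. Its mass is at most $1$. Apply the one-dimensional bounds and let $\eta\to0$. ∎

**Proof of (1).** Take any sequence of instances with $\delta L_{\min}\to\infty$. In each, take any $Z$ of finite rate that is feasible in Proposition 1. It suffices to prove the bound for $I(X;Z)-R$ along every such sequence. Note that $L_{\min}\to\infty$, because $\delta<1$.

With $g_s$ from Lemma 2, define

$$u_s=\log g_s-L_s+\tfrac12\log(4\pi\delta L_s),\qquad U=\max_su_s(X).$$

Since $u_S(X)\le U$, Lemma 2 gives

$$I(X;Z)-R\ \ge\ \tfrac12\,\mathbb E\log(4\pi\delta L_S)-\mathbb EU.\tag{4}$$

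For $r\in\mathbb R$, the event $\{u_s>r\}$ is the event in Lemma 3 with

$$\frac{t^2}2=L_s+r-\frac12\log(4\pi L_s),$$

provided that the right side is positive. For this $t$ we have $\varphi(t)=\sqrt{2L_s}\,p_se^{-r}$. Therefore

$$\gamma_d(u_s>r)\le\big(1+e^{-t^2/2}\big)\frac{\sqrt{2L_s}}t\,p_se^{-r}\le(1+o(1))\,p_se^{-r}.\tag{5}$$

The last estimate is uniform in $s$ and in $r\ge r_0$, for each fixed $r_0$.

Fix $r$ and $\eta\in(0,1)$. By (5), the functions $u_s-r+3\eta$ eventually satisfy the hypotheses of Theorem 3 with

$$\lambda=e^{4\eta-r},\qquad p_0=\lambda e^{-L_{\min}} .$$

Since $1/(1+a)=\delta$ and $\delta L_{\min}\to\infty$, the last term in that theorem tends to zero. Letting $\eta\to0$ afterwards, we obtain

$$\liminf P(U\le r)\ \ge\ \exp(-e^{-r})\qquad\text{for every }r.\tag{6}$$

Also, (5) and the union bound show that eventually $P(U>r)\le2e^{-r}$ for all $r\ge0$. Write

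$$\mathbb EU=\int_0^\infty P(U>r)\,dr-\int_{-\infty}^0P(U\le r)\,dr .$$

Apply the reverse Fatou lemma to the first integral and Fatou's lemma to the second. By (6), $\limsup\mathbb EU$ is at most the mean of the Gumbel distribution, which is $\gamma_{\rm E}$. Together with (4), this proves (1). ∎

The upper bounds in Theorems 1 and 2 both follow from the next lemma.

**Lemma 4.** *Let $d\ge K$ and $S=c_p(X)$. Put $v_s=\operatorname{Var}(X_s|S=s)$ and $\beta=\mathbb E\min(1,v_S/\delta)$. Then*

$$v_s\le\min\Big\{1,\frac{10}{1+L_s}\Big\},\tag{7}$$

*and at least one of the following two statements holds:*

$$A_{c_p}(R)\le\mathbb E\Big[\log\Big(\sqrt{2\pi}\big(1+\sqrt{2L_S+4}\big)\Big)+\frac12\log\max(\delta,v_S)\Big]-\gamma_{\rm E}+\frac\beta2+\frac1{2d},\tag{8}$$

$$\delta>\frac16\quad\text{and}\quad A_{c_p}(R)\le\frac12\,\mathbb E\log^+\frac{v_S}\delta .\tag{9}$$

*Proof.* **The winning coordinate.** Fix $s$ and write $p=p_s$ and $L=L_s$. Let $M$ have the law of $X_s$ given $S=s$. The winning time of the race is a standard exponential variable $W$, independent of $S$. Thus $\Phi(M)=e^{-pW}$, and $M$ has density $f=p^{-1}\varphi\,\Phi^{1/p-1}$.

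Since $ye^{-y}\le1-e^{-y}\le y$ for $y\ge0$,

$$L-\log W\le\psi(M)\le L-\log W+pW .$$

As $\mathbb E[-\log W]=\gamma_{\rm E}$, it follows that $L+\gamma_{\rm E}\le\mathbb E\psi(M)\le L+2$. By (F6), $\psi(x)\ge x_+^2/2$, and hence

$$\mathbb E\psi'(M)\le1+\mathbb EM_+\le1+\sqrt{2L+4}.$$

The identity $\psi(x)-x^2/2=\log(\sqrt{2\pi}\,\psi'(x))$ and Jensen's inequality now give

$$L-\tfrac12\mathbb EM^2\le\log\Big(\sqrt{2\pi}\big(1+\sqrt{2L+4}\big)\Big)-\gamma_{\rm E}.\tag{10}$$

The function $f/\varphi$ is log-concave, so $v_s\le1$ by (F4). Next choose $x_0$ with $\Phi(x_0)=e^{-p}$. Then $\psi(x_0)\ge L$ and

$$f(x_0)=\frac{e^p-1}{ep}\,\psi'(x_0)\ge\frac{\psi'(x_0)}e .$$

By (F6), $\psi(x)\le\log2+x_+\psi'(x)\le\log2+\psi'(x)^2$ for every $x$. Hence (F4) gives $v_s\le e^2/(L-\log2)$ when $L>\log2$. Combining the two variance bounds yields $(1+L)v_s\le1+\log2+e^2<10$. This proves (7).

**The encoder.** Let $V\in\mathbb R^{d-1}$ be $X$ with coordinate $S$ deleted, and put

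$$w=\frac{\mathbb E\|V\|^2}{d-1}=\frac{d-\mathbb EX_S^2}{d-1},\qquad \delta'=\delta\,\frac{d-\beta}{d-1}.$$

The representation consists of $S$ and the outputs of two test channels from (F5), run with independent randomness. Given $S=s$, the first describes $X_s-\mathbb E[X_s|S=s]$ with $b=\delta$. The second describes $V$ with $b=\delta'$.

The total distortion is at most $\beta\delta+(d-1)\delta'=d\delta$. The second output depends on $X$ only through $V$, so conditioning on $S$ does not increase its rate. By Proposition 1,

$$A_{c_p}(R)\le H(S)+\frac12\,\mathbb E\log^+\frac{v_S}\delta+\frac{d-1}2\log^+\frac w{\delta'}-R.\tag{11}$$

**Case 1: $w\ge\delta'$.** The last two terms of (11) equal

$$\frac12\log\delta+\frac{d-1}2\log w-\frac{d-1}2\log\frac{d-\beta}{d-1}.$$

From $1-1/y\le\log y\le y-1$ we get

$$\frac{d-1}2\log w\le\frac{1-\mathbb EX_S^2}2,\qquad \frac{d-1}2\log\frac{d-\beta}{d-1}\ge\frac12\Big(1-\beta-\frac1d\Big).$$

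Substitute these in (11) and apply (10) to each class. This gives (8).

**Case 2: $w<\delta'$.** Since $R\ge H(S)$, inequality (11) gives the bound on the penalty in (9). Whichever coordinate is deleted,

$$\|V\|^2\ge\sum_{i<d}\min(X_i^2,X_{i+1}^2).$$

Thus $w\ge\mathbb E\min(X_1^2,X_2^2)=1-2/\pi>1/3$. As $\delta'\le2\delta$, we conclude that $\delta>1/6$. ∎

**Proof of (2).** By (7), $v_s/\delta\le10/(\delta L_{\min})\to0$ uniformly in $s$. So $\beta\to0$, and eventually $\max(\delta,v_s)=\delta$ for every $s$. Moreover, $d\ge K\ge e^{L_{\min}}\to\infty$.

If (8) holds, then (2) follows because $(1+\sqrt{2L+4})/\sqrt{2L}\to1$ as $L\to\infty$. The right side of the bound in (9) is eventually zero, so that case also implies (2). ∎

### A.4 Proof of Theorem 2

**Lower bound.** Take $g_s$ from Lemma 2. Fix $s$, and choose $t>0$ with $2\bar\Phi(t)=p_s$. Put $G=\log g_s(X)+\frac12\log\delta$, and let $\xi\sim\gamma_1$. By Lemma 3, $G$ is stochastically dominated by $\xi^2/2$. Hence

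$$
\begin{aligned}
\mathbb E\big[G\,\mathbf 1\{S=s\}\big]&\le\frac{p_st^2}2+\mathbb E\Big(G-\frac{t^2}2\Big)_+\le\mathbb E\Big[\frac{\xi^2}2\mathbf 1\{|\xi|>t\}\Big]\\
&=\frac{p_s}2\big(1+t\psi'(t)\big)\le p_s\Big(1+\frac{t^2}2\Big).
\end{aligned}
$$

With $y=L_s-t^2/2$, this says that

$$\mathrm{KL}\big(P_{X|S=s}\,\|\,g_s\gamma_d\big)\ge y-1+\tfrac12\log\delta .$$

By (F6), $p_s\le e^{-t^2/2}$ and $p_s\le2\varphi(t)/t$. These give $y\ge0$ and $t^2/2\le e^{2y}/\pi$. Therefore $L_s\le y+e^{2y}/\pi\le e^{2y}$, so $y\ge\frac12\log L_s$.

The divergence is also nonnegative. It is thus at least

$$\Big(\tfrac12\log(\delta L_s)-1\Big)_+\ \ge\ \tfrac12\log(1+\delta L_s)-\tfrac12\log(1+e^2).$$

Average over $s$ and apply Lemma 2 and Proposition 1. The claim follows because $\frac12\log(1+e^2)<1.1$.

**Upper bound.** If (9) holds, then (7) shows that the penalty is at most $\frac12\log6$. If (8) holds, use

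$$\big(1+\sqrt{2L_s+4}\big)^2\le9(1+L_s),\qquad (1+L_s)\max(\delta,v_s)\le10(1+\delta L_s).$$

Since $\beta\le1$ and $d\ge2$, the penalty exceeds $\frac12\mathbb E\log(1+\delta L_S)$ by at most

$$\tfrac12\log(180\pi)-\gamma_{\rm E}+\tfrac34<3.4 .\qquad∎$$

### A.5 Proof of Proposition 2

Apply (F3) to each law $P_{X|S=s}$ and average over $s$. This gives $I(S;Y)\le(1-\delta)H(S)$. Since $I(X;Y)=R$,

$$I(X;Z)\ge I(X;Y,S)=R+H(S|Y)\ge R+\delta H(S).\qquad∎$$

### A.6 Proof of Theorem 3

We begin with convex sets, which need not be symmetric. The proof of the next lemma centers them by exponential tilting. It then uses the doubling argument, going back to Ball, that underlies [18].

**Lemma 5.** *Let $E_1,\dots,E_k\subset\mathbb R^d$ be closed convex sets with $m_j=\gamma_d(E_j^c)\le1/48$. Then*

$$\gamma_d\Big(\bigcap_jE_j\Big)\ge\exp\Big(-\sum_j\big(m_j+4m_j^{3/2}\big)\Big).$$

*Proof.* **Centering.** Let $z_j(h)=\int_{E_j}e^{\langle h,x\rangle}d\gamma_d$. For a unit vector $v$, put $\xi=\langle v,x\rangle$. Hölder's inequality and $\gamma_d\xi^4=3$ give

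$$\int_{E_j}\xi\,d\gamma_d\ge-3^{1/4}m_j^{3/4},\qquad \int_{E_j}\xi_+^2\,d\gamma_d\ge\frac12-\sqrt{3m_j}\ge\frac14 .$$

Since $e^y\ge1+y+y_+^2/2$,

$$z_j(h)\ge1-m_j-3^{1/4}m_j^{3/4}\|h\|+\frac{\|h\|^2}8\ge1-m_j-2\sqrt3\,m_j^{3/2}.$$

In particular, $z_j$ has a minimizer $h_j$. Write $z_j^*=z_j(h_j)$. The number $y=m_j+2\sqrt3\,m_j^{3/2}$ is at most $\frac32m_j$, and it satisfies $\log(1-y)\ge-y-y^2$. Hence

$$\log z_j^*\ge-m_j-4m_j^{3/2}.\tag{12}$$

The gradient of $z_j$ vanishes at $h_j$. So the probability measure

$$\mu_j=\mathbf 1_{E_j}\,e^{\langle h_j,x\rangle}\gamma_d/z_j^*$$

has mean zero. It also has a bounded density and a finite, nonsingular covariance.

**Doubling.** For a log-concave $f:\mathbb R^d\to[0,1]$, define

$$\mathcal Df(x)=\int f\Big(\frac{x+y}{\sqrt2}\Big)f\Big(\frac{x-y}{\sqrt2}\Big)\gamma_d(dy).$$

By Prékopa's theorem on marginals, $\mathcal Df$ is again log-concave, with values in $[0,1]$. For fixed $x$, the integrand is even and log-concave in $y$. Rotation invariance of $\gamma_d\otimes\gamma_d$ and (F1) therefore give

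$$\Big(\int\prod_jf_j\,d\gamma_d\Big)^2\ge\int\prod_j\mathcal Df_j\,d\gamma_d .$$

Iterating $\ell$ times, with $N=2^\ell$, we obtain

$$\gamma_d\Big(\bigcap_jE_j\Big)^N\ge\int\prod_j\mathcal D^\ell\mathbf 1_{E_j}\,d\gamma_d.\tag{13}$$

The measure $(\mathcal Df)\gamma_d$ is the image of $f\gamma_d\otimes f\gamma_d$ under $(x_1,x_2)\mapsto(x_1+x_2)/\sqrt2$. Consequently, almost everywhere,

$$\mathcal D^\ell\mathbf 1_{E_j}(x)=(z_j^*)^N\,e^{-\sqrt N\langle h_j,x\rangle}\,\frac{\rho_{j,N}(x)}{\varphi(x)},$$

where $\rho_{j,N}$ is the density of $N^{-1/2}$ times the sum of $N$ independent samples from $\mu_j$.

By the local central limit theorem for bounded densities, $\rho_{j,N}$ converges uniformly to a nondegenerate centered Gaussian density. Restrict the integral in (13) to the part of the unit ball where $\langle\sum_jh_j,x\rangle\le0$. For large $N$, it is at least $\kappa\prod_j(z_j^*)^N$, with $\kappa>0$ independent of $N$. Take $N$th roots, let $N\to\infty$, and apply (12). ∎

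**Choice of constants.** Given $\eta$, choose $0<\epsilon\le\min(\eta,1/192)$ so small that

$$e^{-(b+2\epsilon)(1+8\sqrt\epsilon)}\ge e^{-b}-\eta\qquad\text{for all }b\ge0.\tag{14}$$

Put

$$n=1+\frac{\log(1/\eta)}\epsilon,\qquad \alpha=\frac{2\eta\epsilon}{n^2},\qquad \tau=\frac\alpha{1+a},\qquad U=\max_su_s .$$

Only $\eta$ enters the choice of $\epsilon$, $n$ and $\alpha$, and $\tau\in(0,1)$.

**Step 1: Gaussians of small variance.** Let $\nu_0$ be any Gaussian measure with covariance $\tau I$. Put $b_s=\nu_0(u_s>0)$ and $b=\sum_sb_s$. We claim that

$$\max_sb_s\le\epsilon\quad\Longrightarrow\quad\nu_0(U\le3\eta)\ge e^{-b}-2\eta.\tag{15}$$

We may assume that $b\le\log(1/\eta)$, since otherwise the right side is negative.

Go through the indices in order, closing a group as soon as its sum of $b_s$ exceeds $\epsilon$. This partitions $[K]$ into $k\le n$ groups, with sums $B_j\le2\epsilon$. Let $U_j$ be the maximum of $u_s$ over group $j$. It is $a$-semiconvex, and hence continuous.

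Apply Lemma 1, with tolerance $\epsilon/n$, to

$$f_0=\chi(3-U/\eta),\qquad f_j=\chi(U_j/\eta)\quad(1\le j\le k).$$

We obtain $\nu=\mathcal N(m,\Sigma)$, with $\operatorname{tr}\Sigma\le n\tau$, such that

$$\nu(U\le2\eta)\le\nu_0(U\le3\eta)+\eta,\qquad \nu(U_j>\eta)\le B_j+\frac\epsilon n.\tag{16}$$

By Markov's inequality,

$$\nu\Big(\frac a2\|x-m\|^2>\eta\Big)\le\frac{an\tau}{2\eta}\le\frac\epsilon n.\tag{17}$$

Now consider the closed convex sets

$$E_j=\Big\{x:\ U_j(x)+\frac a2\|x-m\|^2\le2\eta\Big\}.$$

Their intersection lies in $\{U\le2\eta\}$. By (16) and (17),

$$\nu(E_j^c)\le B_j+\frac{2\epsilon}n\le4\epsilon\le\frac1{48},\qquad \sum_j\nu(E_j^c)\le b+2\epsilon .$$

The measure $\nu$ is an affine image of $\gamma_d$, so Lemma 5 applies to the preimages of the sets $E_j$. With (14), it gives

$$\nu(U\le2\eta)\ge e^{-(b+2\epsilon)(1+8\sqrt\epsilon)}\ge e^{-b}-\eta .$$

The first inequality in (16) now proves (15).

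**Step 2: Averaging.** Write $X=\sqrt{1-\tau}\,Y+\sqrt\tau N$, with $Y,N\sim\gamma_d$ independent. Given $Y$, the vector $X$ is Gaussian with covariance $\tau I$. Let $b_s(Y)=P(u_s(X)>0\,|\,Y)$ and $b(Y)=\sum_sb_s(Y)$. Then $\mathbb E\,b(Y)\le\lambda$.

By (F2) and the inequality $2/(2-\tau)\ge1+\tau/2$,

$$P\Big(\max_sb_s(Y)>\epsilon\Big)\le\epsilon^{-2}\sum_s\mathbb E\,b_s(Y)^2\le\epsilon^{-2}\lambda\,p_0^{\tau/2}.$$

Outside this event, (15) applies to the conditional law of $X$. Averaging over $Y$ and using Jensen's inequality,

$$\gamma_d(U\le3\eta)\ \ge\ \mathbb Ee^{-b(Y)}-2\eta-\epsilon^{-2}\lambda\,p_0^{\tau/2}\ \ge\ e^{-\lambda}-2\eta-\epsilon^{-2}\lambda\,p_0^{\tau/2}.$$

This is the theorem, with $C_\eta=\epsilon^{-2}$ and $c_\eta=\alpha/2$. ∎
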